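# Finite-sample confidence limits for benchmark doses from isotonic regression

Claude

*Autonomous unpublished manuscript*

## Summary

Regulatory use of a benchmark dose rests on its lower confidence limit, the BMDL. We construct a closed-form BMDL from the isotonic regression of quantal data. Each dose is pooled with the higher doses up to the point where the isotonic fit reaches the benchmark, and a ratio of two binomial probabilities is compared with the error rate. For independent binomial responses at doses fixed in advance, coverage is guaranteed for every nondecreasing curve, every design and every sample size. No bandwidth, resampling or sample splitting is needed.

Given a large enough control group, the resulting two-sided interval is optimal up to a constant factor at every such curve and design, when its size is measured by the number of animals dosed inside it. With one animal per dose, large samples and confidence tending to one, the factor is at most 4/3. We also find, up to constants, the best precision attainable with $n$ doses and $M$ treated animals for any curve shape of unknown potency, provided that this precision is fine relative to the range of potencies. One animal per dose attains the best order for all such shapes at once.

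**Keywords:** ballot theorem; benchmark analysis; experimental design; isotonic regression; quantal response

## 1. Introduction

### 1.1. Benchmark doses and their confidence limits

A quantal bioassay exposes $N_i\ge1$ animals to dose $x_i$, where $0=x_0<x_1<\dots<x_n$, and records independent counts $Y_i\sim\mathrm{Bin}(N_i,R(x_i))$. We assume that the risk function $R$ is nondecreasing with $R(0)<1$. There are $M=N_1+\dots+N_n$ treated animals.

For a benchmark response $\pi\in(0,1)$, the benchmark dose (BMD) is the dose at which the extra risk $\{R(x)-R(0)\}/\{1-R(0)\}$ reaches $\pi$ (Crump, 1984). That is,

$$\xi=\inf\{x>0:R(x)\ge\tau\},\qquad \tau=\pi+(1-\pi)R(0).$$

We write $\sigma^2=\tau(1-\tau)$.

A lower limit $L'$ is *valid at error rate* $\alpha$ if $P_R(L'>\xi)\le\alpha$ for every nondecreasing $R$. Validity of an upper limit $U'$ is defined likewise. Requiring this only for continuous curves would change nothing, since any curve can be replaced by a continuous one with the same risks at the design doses and an arbitrarily close BMD. All lower bounds below apply even to limits that are told the value of $R(0)$.

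### 1.2. Model-independent limits

Parametric BMDLs can be unsafe when the model is wrong. Piegorsch, Xiong, Bhattacharya and Lin (2012), henceforth 'PXBL', therefore inverted an isotonic estimate of the extra risk, following Bhattacharya and Kong (2007), and bootstrapped the result. They assessed coverage by simulation, and it fell below 60% in a few small-sample configurations with $\pi=0.01$. They closed by asking whether it pays to use more doses with fewer animals at each, down to a single animal.

Asymptotic intervals for monotone curves are well developed (Banerjee and Wellner, 2001; Tang *et al.*, 2012). Those of Deng *et al.* (2021) standardize by a block length taken from the isotonic fit, an idea related to ours.

Finite-sample methods must decide how many neighboring doses to pool. Kim *et al.* (2021) fix that number in advance. Simultaneous bands cover all choices, at a logarithmic cost (Dümbgen, 2003; Yang and Barber, 2019). Cai *et al.* (2013) choose it by sample splitting. For the value of a regression function, with Gaussian errors and equally spaced data, they obtain intervals that are optimal up to a constant at each curve. The work closest to ours is that of Müller *et al.* (2023), who test doses in sequence, as we do. Their search over pooling windows costs an iterated logarithm, and their power guarantee is minimax up to polylogarithmic factors.

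We show that one data-driven window needs no such allowance for searching: the window that ends where the isotonic fit crosses the benchmark. Section 2 constructs the limits and establishes their coverage. Section 3 compares their precision with that of all valid limits. Section 4 treats the design question of PXBL, Section 5 gives an example, and Section 6 discusses restrictions. Proofs are in the Appendix.

## 2. A finite-sample BMDL

### 2.1. Construction

Choose $\alpha_0,\alpha_1\in(0,\frac12]$ and put $\alpha=\alpha_0+\alpha_1$. Write $N_{jk}=\sum_{i=j}^kN_i$ and $Y_{jk}=\sum_{i=j}^kY_i$. Let $B(y;m,t)$ be the $\mathrm{Bin}(m,t)$ probability of $y$. For integers $0\le y<mt$ define

$$q(y,m,t)=\frac{B(y;m-1,t)}{\max_zB(z;m-1,t)}.\tag{2.1}$$

1. From the controls, compute the one-sided Clopper–Pearson lower limit $r^-$ for $R(0)$ at error rate $\alpha_0$. Set $t=\pi+(1-\pi)r^-$.
2. Apply the pool-adjacent-violators algorithm to the treated groups. Let $\kappa$ be the last index whose fitted risk is below $t$, with $\kappa=0$ if there is none.
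3. Call dose $j$ *cleared* if $1\le j\le\kappa$ and $P_j:=q(Y_{j\kappa},N_{j\kappa},t)\le\alpha_1$.
4. Report $L=x_J$, where $J\ge0$ is the largest index such that doses $1,\dots,J$ are all cleared.

Define the deficits $D_{jk}=tN_{jk}-Y_{jk}$, with $D_{10}=0$. By the max–min formula for isotonic regression, $\kappa$ is the smallest maximizer of $k\mapsto D_{1k}$. Hence

$$\kappa=k\iff D_{ik}>0\ \ (1\le i\le k)\quad\text{and}\quad D_{k+1,l}\le0\ \ (k<l\le n).\tag{2.2}$$

In particular, each $P_j$ is well defined.

An upper limit $U$ is obtained by reflection. Let $r^+$ be the Clopper–Pearson upper limit at error rate $\alpha_0$, and set $t^+=\pi+(1-\pi)r^+$. Apply steps 2–4 to the counts $N_i-Y_i$, in decreasing order of dose, with threshold $1-t^+$. Put $U=\infty$ if the highest dose is not cleared in this reflected problem.

Testing in a fixed sequence follows Hsu and Berger (1999). The treatment of the background risk is in the manner of Berger and Boos (1994).

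### 2.2. Coverage

The window in step 3 is the one with the largest observed deficit, so an ordinary binomial tail probability would not be valid. By (2.2), however, the selection constrains the pooled animals only through a ballot condition. Its effect is bounded as follows.

**Lemma 2.1.** *Let $0<t<1$, and let $Z_1,\dots,Z_m$ be independent Bernoulli variables with success probabilities at least $t$. Put $C_i=Z_1+\dots+Z_i$. For any $G\subset\{1,\dots,m\}$ containing $m$, let $A=\{C_i<ti\text{ for all }i\in G\}$. Then, for integers $0\le y<mt$,*

$$P(A\cap\{C_m\le y\})\le q(y,m,t)\,P(A).$$

**Theorem 2.2.** *For every design, every $\pi\in(0,1)$ and every nondecreasing $R$,*

$$P(L>\xi)\le\alpha,\qquad P(U<\xi)\le\alpha.$$

*The first bound needs only that $R(x)\ge\tau$ for all $x>\xi$. If $R(0)$ is known and $t=\tau$ is used, that bound becomes $\alpha_1$. It is then sharp: with $1/\tau$ an integer, one animal per dose and $R(x)=\tau$ for all $x>0$, the error probability tends to $\alpha_1$ as $n\to\infty$.*

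In large pools, $q$ is approximately $e^{-z^2/2}$, where $z$ is the standardized deficit. This is the Rayleigh tail associated with a Brownian path near its extremum (Denisov, 1984). The whole cost of choosing the window from the data is thus to replace the normal critical value by about $\{2\log(1/\alpha_1)\}^{1/2}$, however many doses there are. Calibrating a test given its selection event is the general principle of Fithian *et al.* (2014).

## 3. Precision of the limits

### 3.1. Arbitrary designs

To treat all designs together, we measure an interval by the number of treated animals dosed within it. Write $\mathcal N(a,b)$ for this number when the interval is open and $\mathcal N[a,b]$ when it is closed. The two differ by at most the two end groups. For geometrically spaced doses with equal group sizes, the count is essentially proportional to $\log(b/a)$.

Define

$$H(\delta)=\sum_{i=1}^nN_i\,\mathbf 1\{|R(x_i)-\tau|<\delta\},\qquad M^*=\min\{m>0:H(m^{-1/2})\le m\}.$$

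The minimum exists and lies in $[1,M]$, because $m\mapsto H(m^{-1/2})$ is nonincreasing, right-continuous and equal to $M$ for $m<1$. Throughout, $\lambda$ denotes any number with

$$\lambda\ge\max\{1,\log(1/\alpha_0),\log(1/\alpha_1)\}.$$

**Theorem 3.1.** *Fix any design and any nondecreasing $R$.*

*(a) If $N_0\ge8\lambda M^*$, then with probability at least $1-6e^{-\lambda}$,*

$$\mathcal N(L,\xi)<45\lambda M^*,\qquad\mathcal N(\xi,U)<45\lambda M^*,\qquad\mathcal N(L,U)<90\lambda M^*.$$

*(b) Any limits $L',U'$ that are each valid at error rate $\alpha$ satisfy*

$$P_R\{\mathcal N[L',U']\ge\sigma^2M^*/8\}\ge\tfrac34-2\alpha.$$

Part (b) holds at the given curve, even for a competitor built to do well at that curve alone. The ratio of the two bounds involves neither $n$ nor $M$.

### 3.2. The constant at high confidence

The constants above are crude. A much closer comparison holds as $\alpha\to0$.

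Take one animal at each positive dose. Put $\ell=\log(1/\alpha)$ and $K=2\sigma^2\ell$, and let $\nu$ be the last index with $R(x_\nu)<\tau$. Define two indices:

- $a$ is the largest index in $\{1,\dots,\nu\}$ with $\sum_{i=a}^{\nu}\{\tau-R(x_i)\}^2>K$, or $0$ if there is none;
- $b$ is the smallest index in $\{\nu+1,\dots,n\}$ with $\sum_{i=\nu+1}^{b}\{R(x_i)-\tau\}^2>K$, or $n+1$ if there is none.

Let $w=b-a-1$ be the number of doses strictly between them.

**Theorem 3.2.** *Consider any sequence of such designs and of nondecreasing curves, with $\pi$ and $R(0)$ fixed and $\alpha_0=\alpha_1=\alpha/2$. Suppose that $\alpha\to0$, $w/\ell\to\infty$ and $N_0/w\to\infty$. Let $L',U'$ be any limits that are each valid at error rate $\alpha$. Then:*

*(a) $\mathcal N[L',U']\ge\{1-o_P(1)\}\,w$.*

*(b) $\mathcal N(L,U)\le\{4/3+o_P(1)\}\,w$.*

*(c) Suppose also that $R$ is fixed with a positive derivative at $\xi\in(0,\infty)$, and that the doses cover a fixed neighborhood of $\xi$ with constant log-spacing $h$, where $\ell h\to0$. Then*

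$$\log(\xi/L')\ge\{1-o_P(1)\}\,hw/2,\qquad\log(\xi/L)\le\{(4/3)^{1/3}+o_P(1)\}\,hw/2.$$

Since $(4/3)^{1/3}\approx1.10$, in the setting of (c) no valid method can reduce the log-distance between the BMDL and the BMD by more than about a tenth.

## 4. More doses, or more animals per dose?

A design must be chosen before the potency of the agent is known. Let $F:\mathbb R\to[0,1]$ be a nondecreasing shape with $F(-\infty)=R(0)$, normalized so that $\inf\{u:F(u)\ge\tau\}=0$. Consider the curves

$$R_\theta(x)=F(\log x-\theta),\qquad0\le\theta\le W,$$

for which $\xi=e^\theta$. Let $\omega(\delta)$ be the length of the interval $\{u:|F(u)-\tau|<\delta\}$, and put

$$s^*=\inf\Big\{s>0:\ \omega\big(\sqrt{W/(Ms)}\big)\le s\Big\},\qquad\Delta=s^*+\frac Wn.$$

We assume $s^*<\infty$. Note that $s^*\ge W/M$, since $\omega(\delta)=\infty$ for $\delta>1$.

**Theorem 4.1.** *(a) For any design with at most $n$ positive doses and $M$ treated animals, and any limits $L',U'$ each valid at error rate $\alpha$, there is a $\theta\in[0,W]$ with*

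$$P_\theta\{\log(U'/L')\ge\sigma^2\Delta/20\}\ge\tfrac34-2\alpha.$$

*If $F(u)-\tau\ge\tau-F(-u)$ for all $u>0$, the same holds with $\log(\xi/L')$ in place of $\log(U'/L')$.*

*(b) Let $n$ divide $M$, and place $M/n$ animals at each log-dose $-W+3Wi/n$, $i=1,\dots,n$. If $300\lambda\Delta\le W$ and $N_0\ge16\lambda M\Delta/W$, then for every $\theta\in[0,W]$,*

$$P_\theta\{\log(\xi/L)\le300\lambda\Delta\ \text{ and }\ \log(U/\xi)\le300\lambda\Delta\}\ge1-6e^{-\lambda}.$$

Under the first condition in (b), $N_0\ge M/18$ implies the second. Neither the doses nor the limits in (b) depend on $F$.

Under these conditions, the best attainable precision has order $s^*+W/n$, which answers the question of PXBL up to constants. Spreading the animals over more doses improves the order until $n$ is about $W/s^*$, and never worsens it. At $n=M$ we have $\Delta\le2s^*$, so one animal per dose is optimal in order for all these shapes simultaneously. If $F'(0)>0$, then $s^*\asymp M^{-1/3}$, and order $M^{1/3}$ doses are necessary and sufficient for that precision.

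The extra condition in (a) makes the BMDL optimal in order on its own. It holds whenever the dose-response curve is continuous and is convex up to a dose where the extra risk reaches $2\pi$. In that range, compare the curve with its supporting line at $\xi$ and use $e^u-1\ge1-e^{-u}$. Beyond that range, use $\tau-F(-u)\le\tau-R(0)$.

## 5. Numerical example: formaldehyde

PXBL analyzed the nasal tumor data of Schlosser *et al.* (2003), treating the survival-adjusted counts as binomial. We do the same.

| Concentration (ppm) | 0 | 0.7 | 2 | 6 | 10 | 15 |
|---|---|---|---|---|---|---|
| $Y_i$ | 0 | 0 | 0 | 3 | 21 | 150 |
| $N_i$ | 122 | 27 | 126 | 113 | 34 | 182 |

Take $\pi=0.10$, $\alpha_0=0.01$ and $\alpha_1=0.04$. No control animal responded, so $t=0.10$. The last fitted risk below $t$ is at 6 ppm. The pools starting at 0.7 and 2 ppm have $P_j<0.001$, and at 6 ppm

$$P_3=q(3,113,0.1)=\prod_{z=4}^{11}\frac{9z}{113-z}=0.0187.$$

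The 95% lower limit is therefore $L=6$ ppm. The reflected calculation gives $U=10$ ppm.

The bootstrap limit of PXBL is 6.33 ppm. If $R(10)\ge\tau$, Lemma A.1 shows that a valid limit can exceed 6 ppm with probability at most 0.05. A routinely higher limit would require either a dose between 6 and 10 ppm or an assumption beyond monotonicity.

## 6. Discussion

The location of the isotonic crossing carries enough structure to calibrate its own confidence limit in closed form. The same rule applies to a four-dose bioassay and to an experiment with one animal per dose. Since coverage of $L$ does not depend on the curve below the BMD, it also survives hormesis.

Several restrictions remain.

- The responses must be independent and the doses fixed in advance. Litter effects and outcome-dependent dosing are not covered.
- The precision results need a sufficiently large control group.
- Optimality at every monotone curve is proved for the two-sided interval. For $L$ alone we prove it only under the additional conditions of Theorems 3.2(c) and 4.1(a). A long plateau at risk $\tau$ above the BMD can enlarge the pool and lower $L$.
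- With a few large, well-separated groups, testing each group by itself can be more powerful, by a constant factor in sample size.

## Appendix

### Proof of Lemma 2.1

Step 1 is a total-positivity argument of the kind in Karlin (1968). The identity in Step 2 is classical (Spitzer, 1956; Takács, 1967), and related identities were applied to isotonic regression by Soloff *et al.* (2018). We prove both steps in full.

By continuity, assume that all success probabilities are below 1. Let $Q$ be the law under which they all equal $t$. Put $V=\min_{1\le i\le m}(ti-C_i)$, and note that $V\le t$.

*Step 1: comparison.* We claim that, for $0\le u<t$,

$$P(C_m\le y\mid A)\le Q(C_m\le y\mid V>u).\tag{A.1}$$

Let $f_i(c)$ be the $P$-probability that $C_i=c$ and that the constraints of $A$ hold up to time $i$. Let $g_i(c)$ be the $Q$-probability that $C_i=c$ and that $C_j<tj-u$ for all $1\le j\le i$. Each sequence is positive exactly on a nonempty initial segment of $\{0,1,\dots\}$.

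For such a sequence $f$, put $\rho_f(0)=\infty$. For $c\ge1$, put $\rho_f(c)=f(c)/f(c-1)$ if $f(c)>0$, and $\rho_f(c)=0$ otherwise. We show by induction that $\rho_{g_i}$ is nonincreasing and that $\rho_{g_i}\le\rho_{f_i}$. Both statements hold at $i=0$.

Adding a Bernoulli variable with odds $o$ replaces $\rho(c)$, for $c\ge1$, by $\Psi(\rho(c),\rho(c-1),o)$, where

$$\Psi(x,z,o)=\frac{z(x+o)}{z+o},\qquad\Psi(x,\infty,o)=x+o.$$

The function $\Psi$ is nondecreasing in $x$ and $z$, so the new ratios for $g$ are again nonincreasing. When $x\le z$, it is also nondecreasing in $o$. If $o\le o'$ are the odds under $Q$ and $P$, then

$$\Psi(\rho_g(c),\rho_g(c-1),o)\le\Psi(\rho_g(c),\rho_g(c-1),o')\le\Psi(\rho_f(c),\rho_f(c-1),o').$$

Imposing the constraint at time $i$ sets the ratios to zero beyond a cutoff. The cutoff for $g$ is no higher than that for $f$, so both properties persist. This completes the induction.

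After normalization, $g_m$ is therefore below $f_m$ in likelihood-ratio order, and hence in stochastic order. This is (A.1). Multiplying by $Q(V>u)$ and integrating over $u\in[0,t)$ gives

$$P(C_m\le y\mid A)\,E_QV_+\le E_Q[V_+;\,C_m\le y].\tag{A.2}$$

*Step 2: cyclic shifts.* Extend the increments $t-Z_i$ periodically, with partial sums $S_i$ and $S_0=0$. Let $V_r=\min_{1\le i\le m}(S_{r+i}-S_r)$.

If $S_m\le0$, then every $V_r\le0$. If $S_m>0$, put $T_r=\min_{i\ge r}S_i$. Then $T_{r+1}=S_r+V_r$ and $T_r=\min(S_r,T_{r+1})$, so $T_{r+1}-T_r=(V_r)_+$. Also $T_m-T_0=S_m$. In both cases,

$$\sum_{r=0}^{m-1}(V_r)_+=(S_m)_+.$$

Under $Q$, cyclic shifts preserve the law of the increments and the value of $C_m$. Hence

$$E_Q[V_+\mid C_m]=(mt-C_m)_+/m.\tag{A.3}$$

*Step 3: summation.* Direct calculation gives

$$(mt-z)B(z;m,t)=mt(1-t)\{B(z;m-1,t)-B(z-1;m-1,t)\}.$$

Thus $B(z;m-1,t)$ increases while $z<mt$, and its maximum occurs at the largest such $z$. Telescoping gives

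$$q(y,m,t)=\frac{\sum_{z\le y}(mt-z)B(z;m,t)}{\sum_{z<mt}(mt-z)B(z;m,t)}.\tag{A.4}$$

Equations (A.2)–(A.4) prove the lemma. ∎

### Proof of Theorem 2.2

We have $P(t>\tau)\le\alpha_0$. Condition on a value of $Y_0$ for which $t\le\tau$. Let $j$ be the first index with $x_j>\xi$; if there is none, no error can occur. All groups from $j$ upward have risk at least $t$. An error $L>\xi$ requires $\kappa\ge j$ and $P_j\le\alpha_1$.

For $k\ge j$, define

$$A_k=\{D_{ik}>0\text{ for }j\le i\le k\},\qquad A_k'=\{D_{k+1,l}\le0\text{ for }k<l\le n\}.$$

By (2.2), $\{\kappa=k\}\subset A_k\cap A_k'$. The events $A_k\cap A_k'$ are disjoint: for $k<l$, $A_k'$ requires $D_{k+1,l}\le0$, whereas $A_l$ requires $D_{k+1,l}>0$. Moreover, $A_k'$ is independent of groups $j,\dots,k$.

List the animals of groups $k,k-1,\dots,j$ in that order. Then $A_k$ is the event $A$ of Lemma 2.1, with $G=\{N_{ik}:j\le i\le k\}$. Since $q$ increases in $y$, the lemma gives

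$$P\big(A_k,\ q(Y_{jk},N_{jk},t)\le\alpha_1\big)\le\alpha_1P(A_k).$$

The conditional error probability is therefore at most

$$\alpha_1\sum_kP(A_k)P(A_k')=\alpha_1\sum_kP(A_k\cap A_k')\le\alpha_1.$$

This proves the bound for $L$. The reflected argument, starting from the highest dose below $\xi$, proves the bound for $U$.

In the sharpness example, $j=1$ and $P=Q$. The variable $V$ is a multiple of $\tau$ and is at most $\tau$, so $V_+=\tau\mathbf 1_A$. By (A.3) and (A.4), Lemma 2.1 then holds with equality.

Given $\kappa=k\ge1$, the error probability is thus the largest value of $q(\cdot,k,\tau)$ not exceeding $\alpha_1$, or zero if there is none. By (A.4), the increments of $q(\cdot,k,\tau)$ are $O(k^{-1/2})$. Finally, $D_{1k}$ is a centered nondegenerate random walk, so $\kappa\to\infty$ in probability as $n\to\infty$. ∎

### Auxiliary bounds

For $z<mt$,

$$\frac{B(z-1;m-1,t)}{B(z;m-1,t)}=1-\frac{mt-z}{(m-z)t}.$$

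Put $D=mt-y$ and multiply over $y<z<mt$. Using $m-z\le m-y=(1-t)m+D$ and $\sum_{i\ge1}(D-i)_+\ge(D-1)_+^2/2$, we obtain

$$-\log q(y,m,t)\ \ge\ \frac{(D-1)_+^2}{2t\{(1-t)m+D\}}\ \ge\ \frac{(D-1)_+^2}{2m}.\tag{A.5}$$

Both lower bounds are nondecreasing in $D$ and nonincreasing in $m$.

Next, let $S_m$ be a sum of $m$ independent centered Bernoulli variables. By Hoeffding's (1963) lemma, $\exp(4\varepsilon S_m-2m\varepsilon^2)$ is a supermartingale. Hence

$$P(S_m\ge m\varepsilon\text{ for some }m\ge m_0)\le e^{-2m_0\varepsilon^2},\tag{A.6}$$

and the same holds for $-S_m$.

Hoeffding's inequality also places $r^-$ and $r^+$ within $\{\lambda/(2N_0)\}^{1/2}$ of $Y_0/N_0$. Therefore

$$P\big(\max\{|t-\tau|,|t^+-\tau|\}>\sqrt{2\lambda/N_0}\,\big)\le2e^{-\lambda}.\tag{A.7}$$

**Lemma A.1.** *Let $L',U'$ be valid at error rate $\alpha$, and let $x>0$. Put $d_i=|R(x_i)-\tau|$. Then*

$$P_R(L'>x)\le\alpha+\Big\{\sum_{i:\ x_i>x,\ R(x_i)<\tau}\frac{N_id_i^2}{2\sigma^2}\Big\}^{1/2},$$

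$$P_R(U'<x)\le\alpha+\Big\{\sum_{i:\ x_i<x,\ R(x_i)\ge\tau}\frac{N_id_i^2}{2\sigma^2}\Big\}^{1/2}.$$

*Proof.* Replace $R$ by $\max(R,\tau)$ on $(x,\infty)$. The new curve is nondecreasing, has the same background risk, and has BMD at most $x$. Under it, $L'>x$ has probability at most $\alpha$. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(\tau)$ is at most $(p-\tau)^2/\sigma^2$. Pinsker's inequality gives the first bound.

For the second, replace $R$ by $\min(R,\tau-\varepsilon)$ on $[0,x)$, argue in the same way, and let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 3.1

*(a)* Put $\delta=(M^*)^{-1/2}$. By (A.7), both $t$ and $t^+$ are within $\delta/2$ of $\tau$, except with probability $2e^{-\lambda}$. Condition on such a value of $Y_0$.

Let $j'$ be the last treated index with risk at most $\tau-\delta$, or $0$ if there is none. Let $l'$ be the first with risk at least $\tau+\delta$, or $n+1$ if there is none. The treated groups strictly between them contain at most $M^*$ animals.

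If $\kappa\ge l'$, then $D_{l'\kappa}>0$, although all these animals have risk at least $t+\delta/2$. By (A.6) with $\varepsilon=\delta/2$, this occurs with $N_{l'\kappa}\ge2\lambda M^*$ with probability at most $e^{-\lambda}$. Outside that event,

$$N_{j'+1,\kappa}\le3\lambda M^*.$$

The treated groups up to $j'$ have risk at most $t-\delta/2$. By (A.6) with $\varepsilon=\delta/4$, except with probability $e^{-\lambda}$,

$$D_{jj'}\ge\delta N_{jj'}/4\quad\text{for all }1\le j\le j'\text{ with }N_{jj'}\ge8\lambda M^*.$$

Now let $N_{jj'}=v\lambda M^*$ with $v\ge44$. Then $D_{ij'}>0$ for every $1\le i\le j$, so $\kappa\ge j$. Since $\kappa$ maximizes the deficit,

$$D_{j\kappa}\ge D_{jj'}\ge v\lambda\sqrt{M^*}/4,\qquad N_{j\kappa}\le(v+3)\lambda M^*.$$

Because $\lambda\sqrt{M^*}\ge1$, (A.5) gives

$$-\log P_j\ge\lambda\,\frac{(v/4-1)^2}{2(v+3)}\ge\lambda\ge\log(1/\alpha_1).$$

So every such dose is cleared, and fewer than $44\lambda M^*$ animals are dosed in $(L,x_{j'}]$.

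By reflection, except with a further probability $2e^{-\lambda}$, fewer than $44\lambda M^*$ animals in groups $l',\dots,n$ are dosed below $U$. (If $t^+=1$, there are no such groups.) Adding the at most $M^*$ intermediate animals gives all three bounds.

*(b)* Let $m<M^*$ and $\delta=m^{-1/2}$, so that $H(\delta)>m$. More than $m/2$ treated animals then have risk in $(\tau-\delta,\tau)$, or more than $m/2$ have risk in $[\tau,\tau+\delta)$. Put $m'=\sigma^2m/8$.

In the first case, let $\nu$ be the last index with risk below $\tau$, and let $j$ be the largest index with $N_{j\nu}>m'$. Groups $j+1,\dots,\nu$ contain at most $m'$ animals, all with $d_i<\delta$. Lemma A.1 gives $P(L'>x_j)\le\alpha+\frac14$. Also $U'\ge\xi\ge x_\nu$ with probability at least $1-\alpha$. Hence $\mathcal N[L',U']>m'$ with probability at least $\frac34-2\alpha$.

The second case follows by reflection. Let $m\uparrow M^*$. ∎

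### Proof of Theorem 3.2

Write $w_-=\nu-a$ and $w_+=b-\nu-1$, so that $w=w_-+w_+$. We call $d_i=|R(x_i)-\tau|$ the gap at dose $i$. Fix $\varepsilon\in(0,\frac12)$.

*(a)* Suppose that $w_-\ge\varepsilon w$, and let $m=\lfloor(1-\varepsilon)w_-\rfloor$. The squared gaps at doses $a+1,\dots,\nu$ sum to at most $K$ and are nonincreasing. So the last $m$ of them sum to at most $(1-\varepsilon)K$, and each of these is at most $K/(\varepsilon w_-)=o(1)$.

Let $R'$ equal $\max(R,\tau)$ above $x_{\nu-m}$ and equal $R$ elsewhere. Under $R$, the log-likelihood ratio $\Lambda$ of $R$ to $R'$ has mean at most $\{1-\varepsilon+o(1)\}\ell$ and variance $O(\ell)$. Validity at $R'$ and Chebyshev's inequality give

$$P_R(L'>x_{\nu-m})\le\alpha e^{(1-\varepsilon/2)\ell}+P_R\{\Lambda>(1-\varepsilon/2)\ell\}\to0.$$

Also $U'\ge x_\nu$ with probability tending to one, so $[L',U']$ contains these $m$ doses.

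The same argument applies on the upper side if $w_+\ge\varepsilon w$. A side with fewer than $\varepsilon w$ doses can be ignored. Since $\varepsilon$ is arbitrary, (a) follows.

*(b)* Suppose that $a\ge1$. The gap $\delta=d_a$ is the largest of $d_a,\dots,d_\nu$. Hence $\delta^2\ge K/(w+1)$ and $\sum_{i=a}^\nu d_i\ge K/\delta$. For $j=a-v\ge1$ with $v\ge0$,

$$\mu_j:=\sum_{i=j}^\nu d_i\ \ge\ K/\delta+v\delta\ \ge\ 2\sqrt{Kv}.\tag{A.8}$$

If $v\ge\varepsilon w$, the average gap $\mu_j/N_{j\nu}$ is at least $c_\varepsilon\sqrt{\ell/w}$ for a constant $c_\varepsilon>0$. By (A.7), $|t-\tau|=o_P(\sqrt{\ell/w})$. Since $\ell\to\infty$, (A.6) shows that for each $\eta\in(0,1)$, with probability tending to one,

$$D_{j\nu}\ge(1-\eta)\mu_j\quad\text{for all }1\le j\le a-\varepsilon w.\tag{A.9}$$

In particular, $\kappa\ge a-\varepsilon w-1$. This bound is trivial when $a=0$.

The reflected procedure uses the largest maximizer $\kappa^+$ of $k\mapsto t^+N_{1k}-Y_{1k}$, and the same reasoning gives $\kappa^+\le b+\varepsilon w+1$. Since $t\le t^+$, we have $\kappa\le\kappa^+$. Thus

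$$a-\varepsilon w-1\le\kappa\le\kappa^+\le b+\varepsilon w+1.\tag{A.10}$$

Put $x=(\kappa-a)_+$, which is at most $3w$ for large $w$. Consider any $j=a-v\ge1$ with $v\ge x/3+\varepsilon w$. Then $\kappa\ge j$, and

$$D_{j\kappa}\ge D_{j\nu}\ge2(1-\eta)\sqrt{Kv},\qquad N_{j\kappa}\le v+x+1.$$

Insert these bounds in the first inequality of (A.5). As $K/v\to0$ uniformly and $t\to\tau$ in probability,

$$-\log P_j\ge\{1-o_P(1)\}(1-\eta)^2\,\ell\,\frac{4v}{v+x+1},$$

uniformly in $j$. The last fraction increases in $v$. At $v=x/3+\varepsilon w$, it is at least $1+(3\varepsilon w-1)/(5w+1)$, which exceeds $1+\varepsilon/2$ for large $w$.

Choosing $\eta$ small shows that all these doses are cleared. Hence

$$J\ge a-(\kappa-a)_+/3-\varepsilon w-1,$$

which again is trivial when $a=0$. By reflection, the index of $U$, taken as $n+1$ if $U=\infty$, is at most $b+(b-\kappa^+)_+/3+\varepsilon w+1$. By (A.10),

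$$(\kappa-a)_++(b-\kappa^+)_+\le w+\varepsilon w+2.$$

So $\mathcal N(L,U)\le4w/3+3\varepsilon w+3$ with probability tending to one.

*(c)* Let $\gamma=\xi R'(\xi)$, where $R'$ now denotes the derivative. For $i$ of order at most $(\ell/h^2)^{1/3}$, the gap $i$ steps from $\nu$ is $\{1+o(1)\}\gamma h\{i+O(1)\}$. Hence $w_-\sim w_+\sim w/2$ and $\gamma^2h^2w_-^3/3\sim K$. The bound for $L'$ follows from the proof of (a).

The average gap $\mu_j/N_{j\nu}$ is nondecreasing in $N_{j\nu}$. It is now at least a constant times $\sqrt{\ell/w}$ for all $1\le j\le\nu-\varepsilon w$, so (A.9) holds for all these $j$. Together with its reflection, this gives $\kappa=\nu+o_P(w)$.

Put $m_1=(1+\varepsilon)(4/3)^{1/3}w_-$. If $N_{j\nu}\ge m_1$, then

$$\mu_j\ge\{1-o(1)\}N_{j\nu}\,\gamma hm_1/2,\qquad N_{j\kappa}\le\{1+o_P(1)\}N_{j\nu}.$$

Since $hm_1\to0$, (A.5) gives, uniformly in these $j$,

$$-\log P_j\ge\{1-o_P(1)\}\frac{\gamma^2h^2m_1^3}{8\sigma^2}=\{1-o_P(1)\}(1+\varepsilon)^3\ell.$$

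All these doses are therefore cleared with probability tending to one. ∎

### Proof of Theorem 4.1

*(a)* We average over $\theta$ uniformly distributed on $[0,W]$.

Suppose first that $W/n\ge s^*$. Put $\eta=W/(4n)$, so that $\eta\ge\Delta/8$. For at least three quarters of the values of $\theta$, no log-dose lies in $(\theta-\eta,\theta]$. For those values, Lemma A.1 gives $P_\theta(L'>e^{\theta-\eta})\le\alpha$. The average of this probability is thus at most $\alpha+\frac14$.

Suppose next that $s^*>W/n$. Put $s=0.8s^*$, $\delta=\{W/(Ms)\}^{1/2}$ and $\eta=\sigma^2s/8$, so that $\eta\ge\sigma^2\Delta/20$. Since $\omega(\delta)>s$, either $F>\tau-\delta$ on $(-s/2,0)$ or $F<\tau+\delta$ on $(0,s/2)$.

In the first case, the average number of animals with log-dose in $(\theta-\eta,\theta]$ is at most $M\eta/W$. By Lemma A.1 and Jensen's inequality, the average of $P_\theta(L'>e^{\theta-\eta})$ is at most

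$$\alpha+\Big(\frac{M\eta\delta^2}{2W\sigma^2}\Big)^{1/2}=\alpha+\tfrac14.$$

In the second case, the same bound holds for $P_\theta(U'<e^{\theta+\eta})$.

In every case, the other limit is on the correct side of $\xi$ with probability at least $1-\alpha$. This proves the first assertion. Under the extra condition on $F$, the second case implies the first, so the bound applies to $L'$ alone.

*(b)* Since $\Delta>s^*$, we have $\omega(\{W/(M\Delta)\}^{1/2})\le\Delta$. Put $m=2M\Delta/W$. The log-spacing of the design is $3W/n$, so

$$H(m^{-1/2})\le\frac Mn\Big(\frac{n\Delta}{3W}+1\Big)\le m.$$

Thus $M^*\le2M\Delta/W$, and Theorem 3.1(a) applies. With probability at least $1-6e^{-\lambda}$, both $\mathcal N(L,\xi)$ and $\mathcal N(\xi,U)$ are below $90\lambda M\Delta/W$.

Each of the log-dose intervals $(\theta-300\lambda\Delta,\theta)$ and $(\theta,\theta+300\lambda\Delta)$ lies within $(-W,2W)$. Each contains at least $100\lambda n\Delta/W-1\ge99\lambda n\Delta/W$ doses, and hence at least $99\lambda M\Delta/W$ animals. So the first is not contained in $(\log L,\theta)$ and the second is not contained in $(\theta,\log U)$, which gives the stated bounds. ∎
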